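# The number of hyperplane partitions that are locally optimal, or are visited by Lloyd's method, for two clusters

Claude

*Autonomous unpublished manuscript*

**1.** Suppose that $N$ points of $\mathbb R^k$ are to be divided into two non-empty clusters so as to make small the sum of squared distances from the cluster means. Call the hyperplane equidistant from the two means the *bisector* of the partition. A step of Lloyd's method ("2-means") replaces a partition by the one its bisector induces. This lowers the sum of squares unless it changes nothing, in which case the partition is *stable*.

Harding (1) showed that hyperplanes induce exactly
$$\nu_k(N)=\sum_{i=0}^k\binom{N-1}{i}\sim \frac{N^k}{k!}$$
partitions of $N$ points in general position, the trivial one included, and observed that a search for clusters can be confined to these. His count makes no use of the means. We ask how far it can be lowered when they are taken into account.

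(i) How many partitions can be *locally optimal*, that is, stable and not improved by the transfer of any one point?

(ii) What is the greatest number $L_k(N)$ of steps that Lloyd's method can take to reach a stable partition, when the points and the initial partition are chosen freely?

Throughout, $k$ is fixed, and the points have equal weights unless the contrary is stated. Point sets are *generic*: they are in general position, and no point is equidistant from the two means of any partition. Such sets are open and dense. Implied constants may depend on $k$ and on other fixed parameters, but not on $N$.

In (i), Harding's exponent cannot be lowered in any dimension. In (ii), it cannot be lowered for $k=2$, but it can be lowered for every $k\ge3$, though not below $k-1$. Thus $L_k(N)=N^{k-o(1)}$ if and only if $k\le2$.

Take the centroid of the points $x_1,\dots,x_N$ as origin. Describe a partition by signs $s_i=\pm1$, and put
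$$y=\sum s_ix_i,\qquad m=\sum s_i,\qquad \rho^2=|y|^2/(N^2-m^2).$$
The means are $y/(N+m)$ and $-y/(N-m)$. The sum of squares is $\sum|x_i|^2-N\rho^2$, and Lloyd's step is
$$s_i\mapsto \operatorname{sign}(y\cdot x_i+m\rho^2).\tag{A}$$
We give the oriented hyperplane $(1,v)\cdot x+\beta=0$ the *parameter* $u=(v,\beta)\in\mathbb R^k$, and write $\ell_i(u)=(1,v)\cdot x_i+\beta$. If $y=(y^\circ,y')$, where $y^\circ$ is the first coordinate, then
$$\sum s_i\ell_i(u)=y^\circ+(y',m)\cdot u.\tag{B}$$
When $y^\circ>0$, the bisector has parameter $(y',m\rho^2)/y^\circ$.

**2.** We begin with Question (i).

**Theorem 1.** *For every $k\ge1$ and $\varepsilon>0$, and all large $N$, some generic set of $N$ points in $\mathbb R^k$ has at least $N^{k-\varepsilon}$ locally optimal partitions.*

The proof rests on making Lloyd's method imitate gradient ascent on a prescribed function. Fix $0<\delta<1/10$ and let $\Omega=[-\frac14,\frac14]^k$. For a $\mathbb Z^k$-periodic function put
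$$\|\Phi\|=\sum_{\xi\in\mathbb Z^k}\big((1+|\xi|)^2|\hat\Phi(\xi)|\big)^\delta .$$
This quantity is subadditive, submultiplicative, and finite for smooth functions. Also $\|\lambda\Phi\|=|\lambda|^\delta\|\Phi\|$.

**Lemma 1.** *Let $N$ be large, and let $\Phi$ be real, smooth and periodic with $\|\Phi\|\le1/100$. There are a generic set of $N$ points and distinct oriented hyperplanes $\Pi(z)$, $z\in\mathbb R^k$, with the following property. For $z\in\Omega$, the partition induced by $\Pi(z)$, with ties broken in any way, has bisector $\Pi(z^+)$, where*
$$z^+=z+\nabla\Phi(z)+O\big(N^{-\delta}|\nabla\Phi(z)|+N^{3\delta-1}\big).\tag{C}$$
*Transferring one point of this partition moves $z^+$ by $O(N^{2\delta-1})$. The constants, and the least admissible $N$, do not depend on $\Phi$.*

*Proof.* Put $R=N^{-\delta}$. Let $\Pi(z)$ have parameter $u=(v,\beta)=RUz$, where $U$ is an orthogonal matrix to be chosen. Define
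$$f(u)=R^2\Phi(z),\qquad E(u)=\big((1+2f)(1+|v|^2)+\beta^2\big)^{1/2}.$$
We shall find points of norm $O(N^\delta)$ such that, for $z\in\Omega$, the partition induced by $\Pi(z)$ satisfies
$$y^\circ/N=E-u\cdot\nabla E+O(N^{2\delta-1}),\qquad (y',m)/N=\nabla E+O(N^{2\delta-1}).\tag{D}$$

We first show that this suffices. The parameter $u^+$ of the bisector is a smooth function of $(y,m)/N$ near $(e_1,0)$, which gives the assertion about transfers. By (D),
$$u^+=\Theta(u,f,\nabla f)+O(N^{2\delta-1})$$
for a fixed function $\Theta$, smooth near the origin.

When $\nabla f=0$, the main terms in (D) are $y/N=\lambda(1,v)/E$ and $m/N=\beta/E$, where $\lambda=1+2f$. These give $\rho^2=\lambda$, and hence $\Theta(u,f,0)=u$. When $u=0$, $f=0$ and $\nabla f=p$, they are $y^\circ/N=1$ and $(y',m)/N=p$, so that $\Theta(0,0,p)=p+O(|p|^3)$. Therefore
$$\Theta(u,f,p)=u+p+O\big((|u|+|f|+|p|)\,|p|\big).$$
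Since $u$, $f$ and $\nabla f=RU\nabla\Phi$ are $O(R)$, division by $R$ gives (C).

We next approximate $E$ by a short sum of convex functions, each depending on one linear form. We have $E^2=1+R^2Y$, where $Y=|z|^2+2\Phi(1+|v|^2)$. Thus
$$E=1+R^2\big(\tfrac12|z|^2+\Psi\big),\qquad \Psi=\Phi+\Phi|v|^2+\sum_{j\ge2}\binom{1/2}{j}R^{2j-2}Y^j.$$
Here $|v|^2$ is $R^2$ times a quadratic form in $z$ with bounded coefficients. In $\Psi$, replace the coordinates occurring in $|z|^2$ and $|v|^2$ by fixed smooth periodic functions that agree with them near $\Omega$.

Now replace every Fourier and binomial coefficient in this expansion by its modulus, and the coefficients of the quadratic form by their bounds. This produces numbers $A_\xi$, independent of $U$, such that
$$A_\xi\ge(1+|\xi|)^2|\hat\Psi(\xi)|,\qquad \sum A_\xi^\delta\le\|\Phi\|+O(R^{2\delta})\le\tfrac1{50}.$$
The set $\Xi=\{\xi\ne0:A_\xi\ge1/N\}$ has at most $N^\delta$ members. The other non-zero frequencies have $\sum A_\xi\le N^{\delta-1}$, so discarding them changes $NE$ and its gradient by $O(N^\delta)$.

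For $\xi\in\Xi$, the function
$$\operatorname{Re}\big(\hat\Psi(\xi)e^{2\pi i\xi\cdot z}\big)+2\pi^2A_\xi(\xi\cdot z)^2/|\xi|^2$$
is convex. Since $2\pi^2/50<1/2$, the form $\frac12|z|^2-2\pi^2\sum_\Xi A_\xi(\xi\cdot z)^2/|\xi|^2$ is positive definite, and so is a sum of $k$ squares. Apart from a constant and the discarded terms, we therefore have
$$NE=NR^2\sum_j\psi_j(n_j\cdot z).$$
There are $O(N^\delta)$ terms, each $\psi_j$ is convex, and $\sum_j\sup\psi_j''=O(1)$. The unit vectors $n_j$ do not depend on $U$.

For uniformly random $U$, the last coordinate of $Un_j$ is less than $\tau$ in modulus with probability $O(\tau)$. Choose $U$ so that all these moduli are at least a constant times $N^{-\delta}$. Let $a_j=(a_j',1)$ be the multiple of $Un_j$ with last coordinate 1. Then $1\le|a_j|=O(N^\delta)$.

We can now place the points. The $j$th term has the form $g_j(a_j\cdot u)$, with $g_j$ convex. On the interval corresponding to $\Omega$, the derivative $g_j'$ increases by $O(NR\sup\psi_j''/|a_j|)$. Mark a number $t_i$ each time it has increased by a further 2. Then $g_j(t)$ differs from $\sum_i|t-t_i|$ by an affine function and an error with slopes at most 2 in modulus.

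For each marked number take the point $x_i=(-t_i,a_j')$, so that $\ell_i(u)=a_j\cdot u-t_i$ and $|x_i|=O(|a_j|)$. Taken over all $j$, this gives $n=O(NR)$ points with $\sum|x_i|=O(NR)$. For some affine function $\Lambda(u)=\Lambda_0+\Lambda'\cdot v+\Lambda_1\beta$,
$$\sum_{i\le n}|\ell_i(u)|+\Lambda(u)=NE(u)+O(N^{2\delta})\qquad(z\in\Omega).$$
Moreover, every subgradient of the left side is within $O(N^{2\delta})$ of $N\nabla E$.

Evaluation at $u=0$ shows that $\Lambda_0-N$, $\Lambda'$ and $\Lambda_1$ are $O(NR)$. Alter $\Lambda_1$ by at most 1 so that $N_\pm=(N-n\pm\Lambda_1)/2$ are integers. Put $N_\pm$ further points at $p_\pm$, where
$$N_+p_+-N_-p_-=(\Lambda_0,\Lambda'),\qquad N_+p_++N_-p_-=-\sum_{i\le n}x_i .$$
The centroid of the $N$ points is then $0$. Since $p_\pm=\pm e_1+O(R)$, the new points contribute exactly $\Lambda$ to $\sum|\ell_i|$ for $z\in\Omega$. For a partition induced by $\Pi(z)$, the affine function (B) supports $\sum|\ell_i|$ at $u$. This proves (D).

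Finally, make the set generic by a very small displacement that preserves the centroid. For each $z\in\Omega$ and each $j$, at most one point of the $j$th family can change sides, so (D) still holds. ∎

*Proof of Theorem 1.* Let $M=\lfloor N^{1-4\delta}\rfloor$, and take
$$\Phi(z)=\frac{\mu}{4\pi^2M^2}\sum_{j=1}^k\cos 2\pi Mz_j ,$$
where $\mu>0$ is a constant with $2k\mu^\delta\le1/100$. Consider the cubes $|z-z^*|_\infty\le1/(4M)$, with $z^*\in M^{-1}\mathbb Z^k$, that lie in $\Omega$. On each, (C) gives
$$|z^+-z^*|_\infty\le(1-2\mu/\pi)\,|z-z^*|_\infty+o(1/M).$$
So the partitions whose bisectors correspond to points of a given cube form a non-empty family, closed under Lloyd's step.

A member of this family with least sum of squares is stable. Its bisector therefore has $z^+=z$, whence $|z-z^*|=o(1/M)$. After the transfer of one point the partition is still in the family, so it has not been improved. Thus each cube supplies a different locally optimal partition. The number of cubes is of order $N^{k(1-4\delta)}$, and $\delta$ may be taken arbitrarily small. ∎

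**3.** We turn to Question (ii). No partition occurs twice in a run, so $L_k(N)<\nu_k(N)$. In two dimensions this bound has the right exponent.

**Theorem 2.** *For every $\varepsilon>0$ and all large $N$, $\;L_2(N)\ge N^{2-\varepsilon}$.*

*Proof.* We construct a self-similar function whose gradient path is long, and remains long under the errors in (C).

Call $[-\frac15,\frac15]^2$ the *core* of $\Omega$. Fix a smooth periodic function $\chi$ that equals 1 on $[-\frac18,\frac18]^2$ and vanishes outside the integer translates of the core. Put $A=1+\|\chi\|$. Then fix a multiple $b$ of 8 so large that
$$b^\delta\ge16,\qquad b^{\delta^2/2}\ge A.$$
The *tiles* are the squares $(j+\Omega)/b$ with $j\in(\mathbb Z+\frac12)^2$, each having a correspondingly scaled core. They are separated by horizontal and vertical lanes, one of which contains the $z_1$-axis. The $K=b^2/16$ tiles in $[-\frac18,\frac18]^2$ are called *active*.

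Draw a smooth simple arc $\Gamma$ from $(-\frac14,0)$ to $(\frac14,0)$ that follows the $z_1$-axis outside $[-\frac16,\frac16]^2$. Let it cross each active tile once, from left to right along the horizontal midline, and otherwise avoid all tiles. To do this, take the rows in turn and return along the lanes between them. We keep $\Gamma$ straight for a short distance beyond each tile.

Near $\Gamma$, use arc length $s$ and signed distance $r$ as coordinates, and put
$$P=\varphi(s)-\tfrac12a(s)r^2,\qquad \varphi'>0,\quad a\ge0,$$
with $\varphi$ and $a$ smooth. Outside $[-\frac16,\frac16]^2$ take $\varphi=z_1$ and $a=0$. On and near each tile crossing take $\varphi'=1/b$ and $a=0$. These requirements are compatible, since the crossings use a total rise of $K/(2b^2)=1/32<1/3$.

On each of the $K+1$ remaining stretches, choose $a$ so that $\int a/\varphi'\,ds\ge2\log 4b$. In a thin tube $|r|\le2r_0$, the gradient flow of $P$ increases $s$ and satisfies
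$$dr/ds=-(1+O(r))\,ar/\varphi'.$$
If $r_0$ is small, then $|r|$ never increases, and it falls by a factor of at least $4b$ along each stretch. We also take the tube so thin that it meets the tiles only along the crossings.

Extend $P$ smoothly to the plane so that $P=z_1$ outside the core of $\Omega$, and $P=\text{const}+z_1/b$ on each active tile. These prescriptions agree with the one on the tube where they overlap. Let $p$ be the periodic extension of $P-z_1$, and define
$$F_0=0,\qquad F_{l+1}(z)=p(z)+b^{-2}\chi(z)F_l\big(bz+(\tfrac12,\tfrac12)\big),\qquad V_l=z_1+F_l .$$
Each $F_l$ vanishes outside the translates of the core. Hence, within $\Omega$, we have $V_{l+1}=P$ off the cores of the tiles. On the active tile $(j+\Omega)/b$,
$$V_{l+1}(z)=\text{const}+b^{-2}V_l(bz-j).\tag{E}$$
Also $\|F_{l+1}\|\le\|p\|+\|\chi\|\,\|F_l\|$, because $1+b|\xi|\le b(1+|\xi|)$. Thus
$$\|F_l\|\le\|p\|A^l.\tag{F}$$

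Given $h,\sigma>0$, call a sequence $z^t$ an *$l$-orbit* if, whenever $z^t\in\Omega$,
$$z^{t+1}=z^t+h\big(\nabla V_l(z^t)+e^t\big),\qquad |e^t|\le\sigma\big(|\nabla V_l(z^t)|+b^{-l}\big).$$
The *entrance* of $\Omega$ is $[-0.24,-0.21]\times[-r_0,r_0]$, and its *exit* is $[0.21,0.24]\times[-2r_0,2r_0]$. Tiles have correspondingly scaled entrances and exits.

We claim that if $h$ and $\sigma$ are small enough, independently of $l$, then every $l$-orbit starting in the entrance reaches the exit without leaving $\Omega$, and makes at least $K^l$ non-zero moves on the way. This is clear for $l=0$, since $V_0=z_1$.

For the inductive step, consider the trajectories of $\nabla P$ starting in the entrance of $\Omega$ or in the exit of an active tile. Each reaches, in bounded time, the interior of the entrance of the next tile, or finally the interior of the exit of $\Omega$. Meanwhile it stays in the interior of $\Omega$ and avoids all the cores of the tiles.

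These trajectories form a compact family that does not depend on $l$. Near them, an $(l+1)$-orbit is Euler's method for $\nabla P$ with step $h$ and an error $O(\sigma)$ in the vector field. By Gronwall's inequality it follows them to within $O(h+\sigma)$. So for small $h$ and $\sigma$ it completes each of the $K+1$ connecting passages.

Inside an active tile, (E) shows that the substitution $\zeta=bz-j$ turns an $(l+1)$-orbit into an $l$-orbit with the same $h$ and $\sigma$. By induction it passes from the entrance to the exit of the tile, making at least $K^l$ moves. As there are $K$ tiles, the claim follows.

Now let $h=N^{-\delta}$, and let $l$ be the greatest integer with $b^l\le N^{1-5\delta}$. Take $\Phi=h(\tilde z_1+F_l)$, where $\tilde z_1$ is a fixed smooth periodic function equal to $z_1$ near $\Omega$. By (F),
$$\|\Phi\|=O(N^{-\delta^2}A^l)=O(N^{-\delta^2/2}),$$
so Lemma 1 applies. By (C), the successive bisectors form an $l$-orbit with $\sigma=O(N^{-\delta})$, since $N^{4\delta-1}\le N^{-\delta}b^{-l}$.

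Start from the partition induced by $\Pi(z)$ for some $z$ in the entrance. Lloyd's method then takes at least $K^l-1$ steps, and
$$K^l\ge b^{(2-\delta)l}\ge (N^{1-5\delta}/b)^{2-\delta}.$$
Taking $\delta$ small proves the theorem. ∎

For $k=1$, the choice $\Phi=N^{4\delta-1}\tilde z_1$ gives $L_1(N)=N^{1-o(1)}$, but there a linear lower bound is already known (9).

**4.** From three dimensions on, the answer to Question (ii) is different.

**Theorem 3.** *For every $k\ge3$ there is an $\varepsilon_k>0$ such that $L_k(N)=O(N^{k-\varepsilon_k})$.*

Among non-vertical hyperplanes, the *level* of a point or cell is the number of hyperplanes strictly below it. We use the following result of Alon, Bárány, Füredi and Kleitman (2) and Živaljević and Vrećica (3); see also (4), Chapter 11. For each $k$ there is a $\gamma\in(0,1]$ such that an arrangement of $n$ non-vertical hyperplanes in $\mathbb R^k$ has $O(n^{k-\gamma})$ cells of any one level. We need a local version, in which the number of cells takes the place of $n^k$.

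**Lemma 2.** *For each $k\ge1$ there is a $c\in(0,1]$ with the following property. Let $W$ be a simplex spanning $\mathbb R^{k-1}$, and let non-vertical hyperplanes in general position cut $W\times\mathbb R$ into $X$ cells. Then $O(X^{1-c})$ of these cells have any one level.*

General position means here that, over the affine hull of each $(j-1)$-dimensional face of $W$, any $j$ of the hyperplanes have exactly one common point and no $j+1$ have any.

*Proof.* The case $k=1$ is trivial. Suppose that $c'$ serves in all smaller dimensions, and that $X\ge2$. Truncate the prism $W\times\mathbb R$ above and below all the hyperplanes.

Each interior vertex of the arrangement is the minimum of a generic linear function on a different cell, so there are at most $X$ such vertices. Apply the same observation over each proper face of $W$, where there are at most $X$ cells. By induction, the sides of the prism contain $O(X^{1-c'})$ vertices of each level.

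Select each hyperplane independently with probability $p$, and put $J=\lceil4p^{-1}\log X\rceil$. With probability at least $1-X^2(1-p)^J\ge3/4$, any two cells separated by more than $J$ hyperplanes are separated by a selected one. With probability at least $1/2$, the selected arrangement has at most $2p^kX$ interior vertices. Fix a selection with both properties, and subdivide its cells barycentrically.

Each resulting simplex has exactly one vertex that is a vertex of the selected arrangement in the prism. By general position, each such vertex belongs to $O(1)$ simplices. A hyperplane crossing a simplex separates two of $k+1$ interior points chosen near its vertices, so at most $kJ$ hyperplanes cross it. Hence a simplex meets $O(J^{k-\gamma})$ cells of the given level. If it meets any, the level of its distinguished vertex is within $O(J)$ of that level.

The number of cells of the given level is therefore
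$$O\big((p^kX+JX^{1-c'})J^{k-\gamma}\big).$$
For $p=X^{-c'/(k+2)}$ this is $O(p^\gamma X\log^{k+1}X)$, which proves the lemma. ∎

*Proof of Theorem 3.* Consider a run $s^0,\dots,s^T$, with associated quantities $y_t,m_t,\rho_t$. A small displacement does not alter the run, so we may suppose that the projections of the points on the coordinate hyperplanes are also in general position.

Write $w_t=y_t/|y_t|$ and $m_t=N\tanh\eta_t$. Then $|y_t|=N\rho_t/\cosh\eta_t$ and $1\le\cosh\eta_t\le\sqrt N$. Let $\theta_{tr}$ be the angle between $w_t$ and $w_r$.

By (A), $s^{t+1}$ maximizes $w_t\cdot y+m\rho_t\sinh\eta_t$ over all sign vectors. At $s^r$ this expression equals $N(\rho_t\cosh\eta_t+D_t(r))$, where
$$D_t(r)=\frac{\rho_r\cos\theta_{tr}-\rho_t\cosh(\eta_r-\eta_t)}{\cosh\eta_r}.$$
Thus
$$D_t(r)\le D_t(t+1)\qquad(0\le t<T,\ 0\le r\le T).\tag{G}$$
Taking $r=t$ shows that $g_t=\log(\rho_{t+1}/\rho_t)$ satisfies
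$$g_t\ge\tfrac12\theta_{t,t+1}^2+\log\cosh(\eta_{t+1}-\eta_t).\tag{H}$$
Call $t$ *quiet* if $g_t\le N^{-2}$. Since $|\eta_r-\eta_t|\ge|m_r-m_t|/N$, and $m$ changes by even integers, a quiet time has $m_{t+1}=m_t$. It also has $\theta_{t,t+1}=O(1/N)$.

We first dispose of the other times. From (G) and $D_t(t+1)\le\rho_{t+1}$ we obtain $\rho_r\cos\theta_{tr}\le3N\rho_{t+1}$. Cover the unit sphere by $O(1)$ sets of angular diameter at most $\pi/3$. If $w_t$ is the first visit to one of them, every later visit $w_r$ has $\rho_{t+1}\le\rho_r\le6N\rho_{t+1}$.

The increasing sequence $\rho_t$ therefore meets only $O(\log N)$ intervals $[2^j,2^{j+1})$. The $g_t$ belonging to steps within one such interval sum to at most $\log2$. Hence only $O(N^2\log N)$ times are not quiet, and the sum of $g_t$ over the quiet times is $O(\log N)$.

Divide the quiet times into $O(\log^2N)$ *classes*, by prescribing the interval $[2^j,2^{j+1})$ containing $\rho_t$, an interval of length $1/10$ containing $\eta_t$, and a facet of $[-1,1]^k$ met by the ray through $w_t$. Fix a class. After scaling and a change of axes, we may assume that its times have
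$$1\le\rho_t<2,\qquad w_t=\alpha_t(1,v_t),\qquad v_t\in[-1,1]^{k-1},\qquad k^{-1/2}\le\alpha_t\le1.$$
The bisector has parameter $u_t=(v_t,\beta_t)$, where $\beta_t=\rho_t\sinh\eta_t/\alpha_t$. Let $H$ be the maximum of $\cosh$ on the prescribed interval, so that $\beta_t=O(H)$.

Suppose that $t,r$ lie in the class and $|v_t-v_r|=O(1/N)$. Since $t$ is quiet, $D_t(t+1)\le(\rho_{t+1}-\rho_t)/\cosh\eta_t$. So (G) gives $\rho_r\le\rho_t\cosh(\eta_r-\eta_t)+O(N^{-2})$. By symmetry,
$$|\rho_r-\rho_t|\le2(\eta_r-\eta_t)^2+O(N^{-2}).\tag{I}$$
We also have $|\sinh\eta_r-\sinh\eta_t|\ge0.9H|\eta_r-\eta_t|$, $|\eta_r-\eta_t|\le1/10$, and $\alpha_r-\alpha_t=O(1/N)$. With (I), these give
$$|\beta_r-\beta_t|\ge\frac HN\Big(\tfrac12|m_r-m_t|-O(1)\Big).\tag{J}$$
On the other hand, if $m_r=m_t$ then (I) gives $|\beta_r-\beta_t|=O(H/N)$.

Cut $[-1,1]^{k-1}$ into cubes of side $1/N$. Divide the class into *groups* according to $m_t$ and the cube containing $v_t$.

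To count the groups, note that the quiet times form $O(N^2\log N)$ intervals of consecutive integers, on each of which $m_t$ is constant. By (H) and Cauchy's inequality, $w_t$ travels a total angle $O(\sqrt{T\log N})$ during quiet steps. The intervals can therefore be cut into $O(N^2\log N+N\sqrt{T\log N})$ pieces, on each of which $w_t$ stays within $1/N$ of its first value. Each piece meets $O(1)$ groups. Since $T<\nu_k(N)$ and $k\ge3$, the number of groups is
$$G=O(N^{k-1/2}\log N).$$

Let $B$ be a group with at least $k$ members, and let $t,r\in B$. Then $m_{t+1}=m_{r+1}$. By (I) and quietness, $\rho_{t+1}-\rho_{r+1}=O(N^{-2})$ and $|w_{t+1}-w_{r+1}|=O(1/N)$, whence $|y_{t+1}-y_{r+1}|=O(1)$. By (B),
$$\sum_i(s_i^{t+1}-s_i^{r+1})\big(\ell_i(u_t)-\ell_i(u_r)\big)=(y'_{t+1}-y'_{r+1})\cdot(v_t-v_r)=O(1/N).$$
A non-zero term on the left equals $2|\ell_i(u_t)|+2|\ell_i(u_r)|$. Let $I$ be the set of $i$ for which $\ell_i$ takes both signs on $\{u_t:t\in B\}$. It follows that
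$$\ell_i(u_t)=O(1/N)\qquad(i\in I,\ t\in B).\tag{K}$$

Move the $u_t$, $t\in B$, very slightly, if necessary, so that their projections $v_t$ span $\mathbb R^{k-1}$ affinely. Choose $k$ of these projections spanning a simplex of greatest volume. Every $v_t$ has barycentric coordinates in $[-1,1]$ with respect to it. Let $W$ be the simplex on which these coordinates are at least $-2$, perturbed to meet the general position requirement of Lemma 2.

Every point of $W$ is an affine combination of the chosen $v_t$ with bounded coefficients. Apply (K) to the same combination of the $u_t$. This shows that, over $W$, all the hyperplanes $\ell_i=0$ with $i\in I$ lie inside an open box $Q_B$, centred at one of the $u_t$, with horizontal sides $O(1/N)$ and height $O(H/N)$. Every cell into which they cut $W\times\mathbb R$ therefore meets $Q_B$.

The points $u_t$, $t\in B$, lie in different cells of this arrangement, because the $s^{t+1}$ are distinct. They have the same level, because the $m_{t+1}$ are equal. Lemma 2 now gives
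$$|B|=O(X_B^{1-c}),$$
where $X_B$ counts the cells of the arrangement of all $N$ hyperplanes $\ell_i=0$ that meet $Q_B$.

Superimpose a grid with horizontal spacing $1/N$ and vertical spacing $H/N$. It takes $O(N)$ grid hyperplanes to cover all the boxes. By (J), each grid cell meets $O(1)$ boxes. The combined arrangement has $O(N^k)$ cells, so $\sum_BX_B=O(N^k)$.

By Hölder's inequality, the class contains at most
$$kG+O\big(G^cN^{k(1-c)}\big)=O(N^{k-c/2}\log N)$$
times. Summing over the classes, and adding the times that are not quiet, gives $T=O(N^{k-c/2}\log^3N)$. ∎

**5.** The saving in Theorem 3 is at most one power of $N$, and it depends on the points having equal weights.

**Theorem 4.** *For every $k\ge2$ there is a $c_k>0$ such that $L_k(N)\ge c_kN^{k-1}$ for all large even $N$. If the points may carry arbitrary positive weights, and weighted means are used, Lloyd's method can take at least $c_kN^k$ steps for all large $N$.*

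*Proof.* Vectors $a_i\in\mathbb R^d$ and thresholds $b_i$ define a map on sets of indices,
$$S\mapsto\{i:a_i\cdot a(S)>b_i\},\qquad a(S)=\sum_{j\in S}a_j.$$
Given $q\ge1$, we construct such a system with $3qd$ indices, together with a vector $e$ such that every $a_i\cdot e>0$. The orbit of $\emptyset$ will meet no ties, first reach the full set at time $T_d=3(q+1)^d-3$, and stay there. For $d=0$ take the empty system.

Given the system in $\mathbb R^d$, choose $\tau$ so that $e\cdot a(S)>\tau$ for the full set and $e\cdot a(S)<\tau$ for every other set. Replace each $a_i$ by $(a_i,0)$. Add vectors $(\lambda_je,H)$ for $1\le j\le3q$, where $\lambda_j=1,-K,K-1$ according as $j\equiv1,2,0\pmod 3$. Give the $j$th new vector the threshold $(j-1)H^2+\tau$ if $j\equiv1$, and $(j-\frac32)H^2$ otherwise. Take $K$ large, and then $H$ large.

Suppose that exactly the first $n$ new indices are present. These remain, and no new index after the $(n+1)$th enters. The rest of the step is as follows.

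- If $n\equiv0$, the old system makes its usual step. The next new index, if there is one, enters exactly when the old set is full.
- If $n\equiv1$, a full old set stays full, and the next new index enters.
- If $n\equiv2$, the old set is emptied, and the next new index enters.

The old orbit is thus traversed $q+1$ times, and $T_{d+1}=q(T_d+3)+T_d$, as required. The vector $(e,1)$ serves for the new system.

Write $\sigma_i=\pm1$ according as $i\in S$ or not. The test for $i$ then has the form $a_i\cdot Z>b_i'$, where $Z=\sum\sigma_ja_j$.

For the first assertion, take $d=k-1$ and $q=\lfloor(N-2)/6d\rfloor$. Use the points $\pm x_i$, where $x_i=(-b_i'/M,a_i)$, with signs $\pm\sigma_i$. Complete the set with $n$ copies of each of $\pm(M/n,0)$, with signs $\pm1$, where $2n=N-6qd$. Then $m=0$, and as $M\to\infty$,
$$\tfrac12\,y\cdot x_i=a_i\cdot Z-b_i'+o(1).$$

For the second assertion, take $d=k$ and $q=\lfloor(N-2)/3k\rfloor$. Rotate $e$ onto the positive last axis, and write $a_i=\omega_i(x_i',1)$ with $\omega_i>0$. Give the point $x_i=(-b_i'/(2\omega_iM),\,x_i')$ weight $\omega_i$ and sign $\sigma_i$. Put the remaining points at $\pm e_1$, with signs $\pm1$ and total weight $M$ at each. Expanding the two weighted means $\mu_\pm$ gives
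$$|x_i-\mu_-|^2-|x_i-\mu_+|^2=\frac{2}{\omega_iM}\big(a_i\cdot Z-b_i'+o(1)\big).$$

In both cases, for large $M$, the added points keep their signs and Lloyd's method follows the orbit for $T_d$ steps. Only finitely many strict inequalities are involved, so the points can be made generic. ∎

**6.** For cluster analysis, Theorem 1 means that passing from Harding's list to the locally optimal partitions saves no fixed power of $N$ in the worst case. Theorem 2 says the same of a single run of Lloyd's method in the plane, while Theorem 3 shows that a run in higher dimensions always misses almost all of the list. These are statements about local search. They give no lower bound for arbitrary algorithms that find the best partition.

Two matters remain unsettled. We have not decided whether $L_2(N)$ is of exact order $N^2$. For $k\ge3$, the $\varepsilon_k$ obtained here is small, and we have not located the true exponent between $k-1$ and $k-\varepsilon_k$.

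**7.** The criterion is the one used by Edwards and Cavalli-Sforza (5), and the iteration is Lloyd's (6). The usual bound on its length counts the available partitions, as in (1) and in Inaba, Katoh and Imai (7). Dasgupta (8) asked for the true rate.

The closest earlier result is that of Har-Peled and Sadri (9), who obtained $\Omega(N)$ steps with two clusters on a line, together with upper bounds involving the spread of the points. The much longer runs of Arthur and Vassilvitskii (10) and Vattani (11) use a number of clusters that grows with $N$. In unbounded dimension, Manthey, Morawietz, van Rhijn and Sommer (12) proved that search by single transfers is PLS-complete for two clusters, and Lederman et al. (13) showed that nearly all roughly balanced partitions can be stable. For two clusters in a fixed dimension, I know of no published superlinear lower bound on the number of Lloyd steps, nor of an upper bound in terms of $N$ alone that is of smaller order than $N^k$.

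Several devices used here have earlier sources. The function of §3 is modelled on Whitney's example (14). Approximation by hinge functions under a Fourier condition is due to Breiman (15), following Barron (16). For $k=1$, the identity $\Theta(u,f,0)=u$ expresses a known property of Student's distribution with two degrees of freedom (17). Random sampling was combined with bounds on levels by Agarwal, Aronov, Chan and Sharir (18). The restarting of a smaller system in §5 follows the idea of (10) and (11), and long transients in symmetric threshold systems go back to Goles and Olivos (19).
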